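# The Price of Combining Scalar Optimal Rules in Two-phase Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase studies often serve several parameters, and a common way to design them is to combine sampling rules that are each optimal for one scalar parameter. This paper determines how much efficiency the best such combination can lose. For a $d$-dimensional parameter, averaging the component-wise optimal rules, as in the constrained maximin design of Wang, Wang and Miao, has worst-case variance inflation exactly $d$. If the rules are added before their probabilities are truncated at one, the exact factor falls to $(1+\sqrt d)^2/(4\sqrt d)$. If rules for linear contrasts may also be added, the factor stays below $1.0128$ in every dimension, and the guarantee holds for all contrasts simultaneously. We find this last constant exactly and show that $O(\varepsilon^{-2})$ scalar rules come within $\varepsilon$ of it, however large $d$ is. The results are model-free, and the guarantees hold at every budget.

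## 1 Introduction

In a two-phase study, cheap variables are recorded for a whole cohort and costly ones for a subsample. The best way to choose the subsample for a scalar parameter is a version of the Neyman allocation. Most studies have several parameters, whose optimal rules disagree. A long-standing remedy is to compute the rule for each parameter and combine the results (Cochran, 1977, Chapter 5A). For example, Shepherd et al. (2023) divided a validation budget between designs for two outcomes.

Rules that optimize a multi-parameter criterion directly are also available; see Imberg et al. (2023), and Beh and Morio (2026) for importance sampling. Wang, Wang and Miao (2023), hereafter WWM, maximize the smallest relative improvement over a benchmark rule. Their *global* rule searches over all feasible rules. Their *constrained* rule searches only over averages of the benchmark and the component-wise optimal rules, and it does nearly as well in their simulations. Yang et al. (2025) similarly find that splitting the budget among scalar designs is usually a little worse than an A-optimal design.

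These comparisons raise a question: how much can be lost by combining scalar optimal rules? The only general guarantee we know is the factor $d$ obtained by giving each of $d$ rules the weight $1/d$. Bounds of that kind appear in Owen and Zhou (2000) and Cohen (2015). They do not explain the small losses seen in practice. This paper gives the following answers.

- **Averaging.** The factor $d$ is the exact worst case for the constrained rule of WWM. It arises only when inclusion probabilities are truncated at one.
- **Pooling.** If the budget is split among the scalar designs and truncation comes last, the exact worst case is $(1+\sqrt d)^2/(4\sqrt d)$. The loss is about 3% for two parameters and 8% for three.
- **Contrasts.** If the scalar designs may target linear combinations of the parameters, every sampling rule can be matched to within 1.28% for all linear combinations at once. The number of scalar designs needed to approach this constant does not depend on $d$.

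The constants have the form of the Kantorovich inequality, which is a classical way to bound the loss from a non-optimal allocation (Kish, 1976). The Gaussian averaging we use is that of the little Grothendieck inequality (Pisier, 2012). Other borrowed tools are credited where they appear.

## 2 Two-phase design and combined rules

We use the setting of WWM. A subject with first-phase variable $V$ enters the second phase with probability $\rho(V)$, and the costly variable $U$ is then measured. The parameter $\theta_0\in\mathbb R^d$, $d\ge2$, has full data efficient influence function $\psi$. Put $\Pi=E[\psi\mid V]$, $\Sigma=\operatorname{Var}[\psi\mid V]$ and $\sigma_j^2=\Sigma_{jj}$. Statements about functions of $V$ are meant almost surely. The following condition is assumed throughout.

**Condition 1.** $E[\Sigma]$ is finite and nonsingular, and $\sigma_j>0$ for $j=1,\dots,d$.

Define
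$$B(\rho)=E[\Sigma/\rho]+\operatorname{Var}[\Pi].$$
Under the regularity conditions of WWM, this is the semiparametric efficiency bound (their Lemma 1). For a budget $\varpi\in(0,1)$, let $\mathcal P$ be the set of rules with $0<\rho\le1$, $E[\rho]\le\varpi$ and $B(\rho)$ finite. We write $\preceq$ for the Loewner order.

For a positive function $f$ of $V$, let
$$\mathcal R(f)=\min\{1,f/\tau_f\},$$
where $\tau_f$ is the unique constant with $E[\mathcal R(f)]=\varpi$. We call any linear combination $c^\top\theta_0$ a *contrast*, and write $s_c=(c^\top\Sigma c)^{1/2}$. When $s_c>0$, the optimal rule for this contrast is $\mathcal R(s_c)$, by Theorem 1 of WWM.

Fix a benchmark $\rho_0\in\mathcal P$ with $E[\rho_0]=\varpi$. Let $c_1,\dots,c_N$ be vectors with at most $r$ nonzero entries each. There are two natural ways to combine their rules.

- An ***$r$-averaged rule*** is a convex combination of $\rho_0,\mathcal R(s_{c_1}),\dots,\mathcal R(s_{c_N})$.
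- An ***$r$-pooled rule*** has the form $\mathcal R(a\rho_0+s_{c_1}+\dots+s_{c_N})$, where $a\ge0$ and the sum is positive.

With $a=0$, pooling gives each contrast its own budget, adds the resulting optimal inclusion probabilities, and caps the sum at one. The lengths of the $c_i$ determine the split. For $r=1$ this corresponds to the independent allocation of Yang et al. (2025). Our upper bounds do not use the benchmark as an ingredient unless stated, while our lower bounds allow it.

The maximin criterion of WWM is
$$M(\rho)=1-\max_j\frac{B_{jj}(\rho)}{B_{jj}(\rho_0)}.$$
A rule *dominates* the benchmark if $M(\rho)>0$. The global rule $\rho_{\mathcal G}$ maximizes $M$ over $\mathcal P$, and the constrained rule $\rho_{\mathcal C}$ maximizes it over the $1$-averaged rules. We define the *price* of a class of rules as the supremum of
$$\frac{\inf_{q\text{ in the class}}\{1-M(q)\}}{1-M(\rho_{\mathcal G})}$$
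over all $d$-dimensional estimation problems, budgets and benchmarks.

## 3 The price of combining scalar rules

### 3.1 Exact price of pooling

For $0<\gamma\le1$, let
$$\kappa(\gamma)=\frac{(1+\gamma)^2}{4\gamma}.$$
Let $\mathcal C_r$ be the set of unit vectors with at most $r$ nonzero entries, and define
$$\gamma_{d,r}=\sqrt d\,\max_\mu\ \min_{\|x\|=1}\int|c^\top x|\,d\mu(c),\tag{1}$$
where $\mu$ ranges over probability measures on $\mathcal C_r$. For $G\sim N(0,I_m)$, define
$$\gamma_m=\frac{\sqrt m\,E|G_1|}{E\|G\|}=\frac{\sqrt m\,\Gamma(m/2)}{\sqrt\pi\,\Gamma\{(m+1)/2\}}.$$
Then $\gamma_1=1$, $\sqrt{2/\pi}<\gamma_m<1$ for $m\ge2$, and $\gamma_m\to\sqrt{2/\pi}$.

**Theorem 1.** *The price of the $r$-pooled rules is $\kappa(\gamma_{d,r})$. More precisely:*

*(i) For every $\rho\in\mathcal P$ and $K>\kappa(\gamma_{d,r})$, some $r$-pooled rule $q$ satisfies $B_{jj}(q)\le KB_{jj}(\rho)$ for all $j$.*

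*(ii) Suppose $\rho_0$ is uniform and $\varpi\le2\gamma_{d,r}/(1+\gamma_{d,r})$. For every $K<\kappa(\gamma_{d,r})$, there is a mean estimation problem in which no $r$-pooled rule dominates $\rho_0$, although $KB(\rho)\preceq B(\rho_0)$ for some $\rho\in\mathcal P$.*

**Proposition 1.** *We have $\gamma_{d,r}=\sqrt{r/d}$ for $r\le d/2$, $\gamma_{d,r}\ge1/\sqrt2$ for $r\ge d/2$, and $\gamma_{d,d}=\gamma_d$.*

The proofs are in Sections S2.2 and S2.3. For $r\le d/2$, the price is therefore
$$\frac{(\sqrt d+\sqrt r)^2}{4\sqrt{dr}}.$$
For unrestricted contrasts, its supremum over all dimensions is
$$\kappa\big(\sqrt{2/\pi}\big)=\frac12+\frac{\pi+2}{4\sqrt{2\pi}}<1.0128.$$

The idea is as follows. The optimal rule for a weighted sum of variances is built from the Euclidean norm of a vector of weighted standard deviations. Pooling replaces this norm by a sum, which distorts it by a factor of at most $1/\gamma_{d,r}$. Because the variance is stationary at the optimum, this costs only $\kappa(\gamma_{d,r})$. A fixed point argument then finds weights for which the bound holds in every component. It replaces the usual minimax argument, which would need the pooled rules to form a convex set.

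### 3.2 All contrasts from a bounded number of rules

Theorem 1 protects the components of $\theta_0$ and places no limit on the number of rules. With unrestricted contrasts, we can protect the whole covariance matrix using a bounded number of rules.

**Theorem 2.** *Let $\rho\in\mathcal P$, and suppose $\Sigma$ has rank at most $m$, as is always true for $m=d$.*

*(i) For every $N\ge3$ and*
$$K>\kappa(\gamma_m)\left(1+2\sqrt{\frac{\pi}{N-2}}\right)^2,$$
*there are $c_1,\dots,c_N\in\mathbb R^d$ such that $B\{\mathcal R(s_{c_1}+\dots+s_{c_N})\}\preceq K\,B(\rho)$.*

*(ii) For $N=2$, the same conclusion holds with $K=1+2\sqrt2$.*

The proof is in Section S2.4. The constant $\kappa(\gamma_m)$ cannot be lowered, by Theorem 1(ii) with $r=d=m$. For $N=1$ no finite $K$ works (Example S1).

The Loewner bound covers every smooth function of $\theta_0$, including functions chosen after the study. It also transfers to the A- and E-criteria and to the D-criterion $(\det B)^{1/d}$. If $U$ takes at most $m+1$ values, then $\Sigma$ has rank at most $m$. In particular, for a binary $U$, pooled rules match any rule up to a factor arbitrarily close to one.

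When $N<d$, the chosen contrasts do not span the parameter space, and their sum need not approximate the desired rule uniformly in $V$. The proof uses $N-2$ random contrasts to approximate it for most subjects. The subjects left undersampled may still carry all the variance of some contrast. The last two contrasts repair this in all directions at once, at a small cost.

### 3.3 Averaging and the constrained maximin rule

**Theorem 3.** *(i) For every $\rho\in\mathcal P$, the rule $q=d^{-1}\sum_j\mathcal R(\sigma_j)$ satisfies $B_{jj}(q)\le dB_{jj}(\rho)$ for all $j$.*

*(ii) Suppose $\Sigma$ is nonsingular. For every $\rho\in\mathcal P$ and $K>2d/r$, some $r$-averaged rule $q$ satisfies $B_{jj}(q)\le KB_{jj}(\rho)$ for all $j$. If $r=d$, it can be chosen with $B(q)\preceq KB(\rho)$.*

*(iii) Suppose $\rho_0$ is uniform. For every $K<\min(d/r,1/\varpi)$, there is a mean estimation problem with nonsingular $\Sigma$ in which every $r$-averaged rule $q$ has $1-M(q)\ge K\{1-M(\rho_{\mathcal G})\}$.*

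For nonsingular $\Sigma$, averaging thus costs a factor of order $d/r$, whereas pooling costs one of order $\sqrt{d/r}$. To see why, suppose each parameter depends mainly on its own small stratum. The optimal rule for that parameter samples the stratum completely, but the equally weighted average samples only about $1/d$ of it. Pooling can sample all these strata completely.

**Corollary 1.** *(i) For the uniform benchmark and a given $\varpi$, the best constant $K$ in*
$$1-M(\rho_{\mathcal C})\le K\{1-M(\rho_{\mathcal G})\}\tag{2}$$
*is $\min(d,1/\varpi)$.*

*(ii) Suppose no component-wise rule is truncated, that is, $\varpi\sigma_j\le E[\sigma_j]$ for all $j$. Then (2) holds for any benchmark with $K=(1+\sqrt d)^2/(4\sqrt d)$. In particular, $\rho_{\mathcal C}$ dominates the benchmark whenever*
$$M(\rho_{\mathcal G})>\left(\frac{\sqrt d-1}{\sqrt d+1}\right)^2.$$
*Neither this constant nor this threshold can be lowered.*

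Theorem 3 and Corollary 1 are proved in Sections S2.5 and S2.6.

## 4 Numerical illustration

Table 1 evaluates the prices. The multi-parameter simulations of WWM have $d=2$. In that case, the population rules $\rho_{\mathcal C}$ and $\rho_{\mathcal G}$ differ in $1-M$ by less than 3.1%, unless a component-wise rule is truncated.

**Table 1.** Worst-case variance inflation relative to the global maximin rule.

| $d$ | Averaged, $r=1$ | Pooled, $r=1$ | Pooled, $r=2$ | Pooled, $r=d$ |
|---|---|---|---|---|
| 2 | 2 | 1.0303 | 1.0028 | 1.0028 |
| 3 | 3 | 1.0774 | $<1.0304$ | 1.0052 |
| 4 | 4 | 1.1250 | 1.0303 | 1.0067 |
| 10 | 10 | 1.3696 | 1.1708 | 1.0101 |
| 100 | 100 | 3.0250 | 2.3031 | 1.0125 |

Truncation can matter in simple problems. Take three strata with probabilities $(0.05,0.05,0.9)$. Let $\sigma_1=(20,1,1)$, $\sigma_2=(1,20,1)$, $\Pi=0$ and $\rho_0=\varpi=0.3$. By symmetry and convexity,
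$$\rho_{\mathcal C}=(12/19,\,12/19,\,5/19),\qquad \rho_{\mathcal G}=\mathcal R(\sigma_1+\sigma_2)=(1,\,1,\,2/9).$$
The bound for each component is $69.83$ under $\rho_0$, $35.17$ under $\rho_{\mathcal C}$ and $24.10$ under $\rho_{\mathcal G}$. Averaging inflates the variance by 46%, while pooling loses nothing.

## 5 Discussion

A multi-parameter study can be designed almost optimally from scalar designs alone, provided they are pooled and target suitable contrasts. These are statements about population rules. As in WWM, the rules depend on $\Sigma$ and would have to be estimated from a pilot sample. Our proofs show that good contrasts exist, but they do not give an efficient algorithm for finding them.

Three quantities are not determined here. We have no closed form for $\gamma_{d,r}$ when $d/2<r<d$. The price of averaging for $r\ge2$ is found only within a factor of two, and only for nonsingular $\Sigma$. We also do not know whether the rate $N^{-1/2}$ in Theorem 2 is optimal.

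---

# Supplementary Materials

## S1 Examples

Any covariance function $\Sigma(V)$ arises in a mean estimation problem. Take $U\mid V\sim N(0,\Sigma(V))$ and $\theta_0=E[U]$, so that $\psi=U$ and $\Pi=0$. Our examples therefore specify only $V$ and $\Sigma$.

**Example S1.** Let $V$ be uniform on the unit circle and $\Sigma=VV^\top$. For any $c\ne0$, the rule $\mathcal R(s_c)$ is at most a constant times $|c^\top V|$. Since $E[1/|c^\top V|]=\infty$, we get $\operatorname{tr}B\{\mathcal R(s_c)\}=\infty$. The uniform rule has trace $1/\varpi$.

## S2 Technical Details

### S2.1 Preliminary lemmas

The map $t\mapsto E\min(1,f/t)$ is continuous, and it is strictly decreasing wherever it is below one. Hence
$$E\min(1,f/t)\le\varpi\ \Longrightarrow\ \mathcal R(f)\ge\min(1,f/t).\tag{S1}$$
Applying this to $g$ with $t=\beta\tau_f$ gives, for constants $0<\alpha\le\beta$,
$$\alpha f\le g\le\beta f\ \Longrightarrow\ \mathcal R(g)\ge(\alpha/\beta)\mathcal R(f).\tag{S2}$$

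The first lemma shows that the Kantorovich bound survives truncation.

**Lemma S1.** *If $0<\gamma\sigma\le f\le\sigma$, then $E[\sigma^2/\mathcal R(f)]\le\kappa(\gamma)E[\sigma^2/\rho]$ for every $\rho\in\mathcal P$.*

*Proof.* Write $q=\mathcal R(f)$, $\alpha=\gamma/\tau_f$ and $\beta=1/\tau_f$. Since $E[q-\rho]\ge0$, it suffices to prove
$$\frac{\sigma^2}{q}+\frac{q-\rho}{\alpha\beta}\le\kappa(\gamma)\frac{\sigma^2}{\rho}.\tag{S3}$$
If $\alpha\sigma\le1$, then $\alpha\sigma\le q\le\beta\sigma$. Thus $(q-\alpha\sigma)(\beta\sigma-q)\ge0$, and
$$\frac{\alpha\beta\sigma^2}{q}+q\le(\alpha+\beta)\sigma\le\frac{(\alpha+\beta)^2\sigma^2}{4\rho}+\rho.$$
Dividing by $\alpha\beta$ gives (S3). If $\alpha\sigma>1$, then $q=1$ and $1/(\alpha\beta)<\sigma^2$. The left side of (S3) is then at most $\sigma^2(2-\rho)\le\sigma^2/\rho$. ∎

For a positive definite matrix $A$, put $\sigma_A=\{\operatorname{tr}(A\Sigma)\}^{1/2}$. The next proof uses the projection argument for variational inequalities (Hartman and Stampacchia, 1966).

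**Lemma S2.** *Let $\mathcal A$ be either (a) all positive definite matrices of trace one, or (b) the diagonal ones among them. Suppose that, for a constant $C$ and all $A,A'\in\mathcal A$,*
$$\gamma\sigma_A\le f_A\le\sigma_A,\qquad |f_A-f_{A'}|\le C\|A^{1/2}-A'^{1/2}\|(\operatorname{tr}\Sigma)^{1/2}.$$
*Let $\rho\in\mathcal P$ and $K>\kappa(\gamma)$. Then there is $A\in\mathcal A$ for which $KB(\rho)-B\{\mathcal R(f_A)\}$ is positive semidefinite in case (a), and has nonnegative diagonal in case (b).*

*Proof.* Put $q_A=\mathcal R(f_A)$ and $Z(A)=\kappa(\gamma)B(\rho)-B(q_A)$. Lemma S1 with $\sigma=\sigma_A$ shows that $B(q_A)$ is finite and $\operatorname{tr}\{AZ(A)\}\ge0$.

For $0<\delta<1/d$, the set $\mathcal A_\delta=\{A\in\mathcal A:A\succeq\delta I\}$ is compact and convex. On it, $f_A\ge\gamma(\delta\operatorname{tr}\Sigma)^{1/2}$. Hence $f_A/f_{A'}\to1$ uniformly in $V$ as $A\to A'$. By (S2), the same is true of $q_A/q_{A'}$, so $Z$ is continuous on $\mathcal A_\delta$.

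Map $A$ to the Frobenius projection of $A-Z(A)$ onto $\mathcal A_\delta$. Brouwer's theorem gives a fixed point $A_*$. By the characterization of a projection,
$$\operatorname{tr}\{AZ(A_*)\}\ge\operatorname{tr}\{A_*Z(A_*)\}\ge0\qquad(A\in\mathcal A_\delta).$$
Take $A=(1-d\delta)xx^\top+\delta I$, where $x$ is any unit vector in case (a) and any coordinate vector in case (b). This gives
$$x^\top B(q_{A_*})x\le\kappa(\gamma)\left\{x^\top B(\rho)x+\frac{\delta\operatorname{tr}B(\rho)}{1-d\delta}\right\}.$$
Since $B(\rho)\succeq E[\Sigma]\succ0$, a small enough $\delta$ proves the claim. ∎

The Lipschitz hypothesis holds for $f_A=\sigma_A=\|\Sigma^{1/2}A^{1/2}\|_F$. It also holds for $f_A=\int s_{A^{1/2}c}\,d\mu(c)$ whenever $\int\|c\|\,d\mu<\infty$, because $|s_c-s_{c'}|\le\|c-c'\|(\operatorname{tr}\Sigma)^{1/2}$.

The last lemma extracts a matrix inequality from second-order optimality. Arguments of this type appear in Nazarov (1998) and Mei et al. (2017). The lemma is a dual counterpart of the width-two certificate of Wang and Xia (2026, equation (7)), and we include a direct proof.

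**Lemma S3.** *Let $0<q\le1$ and $0\le w\le1$ be functions of $V$, with $D=E[\Sigma/q]$ finite. There are $c_1,c_2$ such that $S=(s_{c_1}^2+s_{c_2}^2)^{1/2}$ is positive on $\{w>0\}$ and*
$$E[S]\le(E[q])^{1/2},\qquad E[w\Sigma/S]\preceq2(E[w^2q])^{1/2}D.$$
*Here $w/S=0$ on $\{w=0\}$.*

*Proof.* Maximize $E[wS]$ over the compact set of pairs with $c_1^\top Dc_1+c_2^\top Dc_2=1$, and call the maximum $\Lambda$. The constraint says that $E[S^2/q]=1$. By the Cauchy–Schwarz inequality, $E[S]\le(E[q])^{1/2}$ and $\Lambda\le(E[w^2q])^{1/2}$.

Fix $x\in\mathbb R^d$. Let $\bar S_t$ be the average of $S$ over the four pairs $(c_1\pm tx,c_2)$ and $(c_1,c_2\pm tx)$. Convexity gives $\bar S_t\ge S$. By homogeneity, maximality and concavity of the square root,
$$E[w(\bar S_t-S)]\le\Lambda\{(1+t^2x^\top Dx)^{1/2}-1\}\le\tfrac12\Lambda t^2x^\top Dx.\tag{S4}$$
On $\{S=0\}$ we have $\bar S_t=|t|s_x$, so (S4) forces $ws_x=0$ there. Taking $x$ to be a coordinate vector shows that $S>0$ on $\{w>0\}$. On $\{S>0\}$, Taylor expansion gives
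$$\lim_{t\to0}\frac{\bar S_t-S}{t^2}=\frac{s_x^2}{2S}-\frac{(c_1^\top\Sigma x)^2+(c_2^\top\Sigma x)^2}{4S^3}\ge\frac{s_x^2}{4S},$$
because $(c_i^\top\Sigma x)^2\le s_{c_i}^2s_x^2$. Fatou's lemma and (S4) now yield $E[ws_x^2/S]\le2\Lambda\,x^\top Dx$. ∎

### S2.2 Proof of Theorem 1

Write $\gamma=\gamma_{d,r}$. By the minimax theorem (Sion, 1958),
$$\gamma=\sqrt d\,\min_\nu\max_{c\in\mathcal C_r}\int|c^\top x|\,d\nu(x),\tag{S5}$$
where $\nu$ ranges over probability measures on the unit sphere. After averaging over signed permutations of the coordinates, we may assume that the optimal $\mu$ in (1) and $\nu$ in (S5) both have second moment matrix $I/d$.

*Part (i).* For every $H\succeq0$ of trace one,
$$\gamma\le\sqrt d\int(c^\top Hc)^{1/2}d\mu(c)\le1.$$
The upper bound is Jensen's inequality. The lower bound holds for $H=xx^\top$ by (1), and extends to all $H$ by concavity.

The integrand is 1-Lipschitz in $c$, uniformly in $H$, so we may discretize $\mu$ and rescale. For any $\gamma'<\gamma$, this gives vectors $c_1,\dots,c_N$ with at most $r$ nonzero entries such that
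$$\gamma'(\operatorname{tr}H)^{1/2}\le\sum_i(c_i^\top Hc_i)^{1/2}\le(\operatorname{tr}H)^{1/2}\qquad(H\succeq0).$$
Choose $\gamma'$ with $\kappa(\gamma')<K$. For diagonal $A$, let $f_A=\sum_is_{A^{1/2}c_i}$. Then $\mathcal R(f_A)$ is $r$-pooled. Taking $H=A^{1/2}\Sigma A^{1/2}$ shows that $\gamma'\sigma_A\le f_A\le\sigma_A$, and Lemma S2(b) applies.

*Part (ii).* By Proposition 1, $\gamma\le\gamma_d<1$. Choose $g\in(\gamma,1)$ with $\kappa(g)>K$, and put $\eta=(g-\gamma)^2$ and $p=g/(1+g)$. Let $V=(T,X)$, where $T\sim\text{Bernoulli}(p)$ and $X\sim\nu$ are independent. Set
$$\Sigma=\begin{cases}I/d,&T=0,\\ g^{-2}\{(1-\eta)XX^\top+\eta I/d\},&T=1.\end{cases}$$
For $c\in\mathcal C_r$, we have $s_c=d^{-1/2}$ on $\{T=0\}$. By (S5),
$$E[s_c\mid T=1]\le g^{-1}(\gamma+\sqrt\eta)\,d^{-1/2}=d^{-1/2}.$$

Let $q$ be any $r$-pooled rule. It equals a constant $q_0$ on $\{T=0\}$. Since $\min(1,\cdot)$ is concave and nondecreasing, $q_1:=E[q\mid T=1]\le q_0$. As $pq_1+(1-p)q_0=\varpi$, it follows that $q_1\le\varpi$. Jensen's inequality and the bound $1/z\ge1/\varpi-(z-\varpi)/\varpi^2$ give
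$$\operatorname{tr}B(q)\ge\frac{p}{g^2q_1}+\frac{1-p}{q_0}\ge\frac1{g\varpi}+\frac{p(g^{-2}-1)(\varpi-q_1)}{\varpi^2}\ge\frac1{g\varpi}.$$
Since $B(\rho_0)=I/(dg\varpi)$, the rule $q$ does not dominate $\rho_0$.

Now let $\rho=\varpi(1+g)/2$ on $\{T=0\}$ and $\rho=\varpi(1+g)/(2g)$ on $\{T=1\}$. This rule has mean $\varpi$, and $\rho\le1$ by the assumption on $\varpi$. Finally,
$$B(\rho)=\frac{4I}{d\varpi(1+g)^2}=\frac{B(\rho_0)}{\kappa(g)}.\qquad∎$$

### S2.3 Proof of Proposition 1

Taking $\mu$ in (1) and $\nu$ in (S5) to be uniform on the sphere gives $\gamma_{d,d}=\gamma_d$. Taking $\nu$ to be uniform on the coordinate vectors gives
$$\gamma_{d,r}\le\max_{c\in\mathcal C_r}\|c\|_1/\sqrt d=\sqrt{r/d}.$$

Let $r<d$, and let $z$ be uniform on the vectors in $\{-1,0,1\}^d$ with exactly $r$ nonzero entries. Taking $\mu$ to be the law of $z/\sqrt r$, it remains to prove
$$(E|x^\top z|)^2\ge\min(r/d,1/2)\,E(x^\top z)^2.\tag{S6}$$
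We use the spectral method of Latała and Oleszkiewicz (1994). Analogous inequalities are known for independent coordinates (Oleszkiewicz, 1999; Havrilla and Tkocz, 2020) and for balanced signs (Ivanisvili and Xie, 2026).

Write $z'\sim z$ if $z'$ is obtained by setting one nonzero entry of $z$ to zero and one zero entry of $z$ to $\pm1$. This relation is symmetric. Define
$$Lf(z)=\tfrac12\sum_{z'\sim z}\{f(z)-f(z')\},\qquad\text{so that}\qquad E[fLf]=\tfrac14E\sum_{z'\sim z}\{f(z)-f(z')\}^2.$$
Linear functions are eigenfunctions of $L$ with eigenvalue $d-r$. Taking absolute values does not increase differences, so $F=|x^\top z|$ satisfies $E[FLF]\le(d-r)E[F^2]$.

For $J\subset\{1,\dots,d\}$, let $\mathcal H_J$ consist of the functions $h(\operatorname{supp}z)\prod_{j\in J}z_j$. These spaces form an orthogonal decomposition. The operator $L$ preserves them, because it commutes with sign changes. Since $F$ is even, only even $|J|$ occur in its decomposition.

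On $\mathcal H_\emptyset$, the operator $L$ is the Laplacian of the Johnson graph. Its eigenvalues are $i(d+1-i)$ for $0\le i\le\min(r,d-r)$, and its kernel is the constants (Brouwer et al., 1989, Section 9.1). Its spectral gap is therefore $d$.

A function $f\in\mathcal H_J$ vanishes unless $J\subset\operatorname{supp}z$. Each such $z$ has $2|J|(d-r)$ neighbours whose support does not contain $J$. Counting only these edges gives $E[fLf]\ge|J|(d-r)E[f^2]$.

Combining the two cases,
$$\min\{d,2(d-r)\}\operatorname{Var}[F]\le E[FLF]\le(d-r)E[F^2].$$
Rearranging gives (S6). ∎

### S2.4 Proof of Theorem 2

*Part (i).* Put $k=N-2$, $\eta=2\sqrt{\pi/k}$, $\varpi'=\varpi/(1+\eta)$ and $K'=K/(1+\eta)^2$, so that $K'>\kappa(\gamma_m)$. We write $E_G$ for expectation over auxiliary standard normal vectors, and $E$ for expectation over $V$.

**Step 1: a continuous pool at a reduced budget.** Let $H\succeq0$ have trace one and rank at most $m$. Then $E_G(G^\top HG)^{1/2}$ is a symmetric concave function of the $m$ largest eigenvalues. It is smallest when one eigenvalue equals one, and largest when all equal $1/m$. Hence
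$$\sqrt{2/\pi}\le E_G(G^\top HG)^{1/2}\le\sqrt{2/\pi}\,/\gamma_m.\tag{S7}$$
It follows that $f_A=\gamma_m\sqrt{\pi/2}\,E_Gs_{A^{1/2}G}$ lies between $\gamma_m\sigma_A$ and $\sigma_A$.

Apply Lemma S2(a) at budget $\varpi'$ to the rule $\rho/(1+\eta)$. Absorbing constants into a matrix $W$, we obtain $f=E_Gs_{WG}>0$ and $q=\min(1,f)$ with
$$E[q]=\varpi',\qquad B(q)\preceq K'(1+\eta)B(\rho).\tag{S8}$$

**Step 2: random contrasts.** Draw independent $G_1,\dots,G_k$, and put
$$\hat f=\frac1k\sum_{i=1}^ks_{WG_i},\qquad w=(1-\hat f/f)_+^2.$$
For fixed $V$, the variables $Y_i=s_{WG_i}/f$ are nonnegative with mean one. By (S7), $E_GY_i^2\le\pi/2$. Thus $E_Ge^{-\lambda Y_i}\le\exp(-\lambda+\pi\lambda^2/4)$ for $\lambda\ge0$. Chernoff's bound gives $P_G(\hat f/f\le1-y)\le e^{-ky^2/\pi}$ for $y>0$, so
$$E_G[w^2]\le\int_0^\infty4y^3e^{-ky^2/\pi}\,dy=\frac{2\pi^2}{k^2}.$$
Set $t=2(E[w^2q])^{1/2}/\eta$. Applying Jensen's inequality to each term,
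$$E_G\Big[E\min(1,\hat f)+t\sqrt{2\varpi'}\Big]\le\varpi'\Big(1+\frac{4\pi}{k\eta}\Big)=\varpi.$$
Fix a realization of $G_1,\dots,G_k$ for which the quantity in square brackets is at most $\varpi$.

**Step 3: repair by two contrasts.** Apply Lemma S3 to $q$ and $w$, and let
$$u=\hat f+t(s_{c_1}+s_{c_2}).$$
This is a positive sum of $N$ functions of the form $s_c$. Since $S\le s_{c_1}+s_{c_2}\le\sqrt2S$ and $E[S]\le\sqrt{\varpi'}$, Step 2 gives $E\min(1,u)\le\varpi$. By (S1), $\mathcal R(u)\ge\min(1,u)$.

On $\{w=0\}$, we have $u\ge f$. If $t=0$, this event has probability one, and (S8) finishes the proof. Otherwise, on $\{w>0\}$, we have $\hat f/f+\sqrt w=1$, and the Cauchy–Schwarz inequality gives
$$1\le(\hat f+tS)\left(\frac{\hat f}{f^2}+\frac{w}{tS}\right)\le u\left(\frac1f+\frac w{tS}\right).$$
Therefore $1/\mathcal R(u)\le1/q+w/(tS)$ everywhere. By Lemma S3 and the choice of $t$,
$$E[\Sigma/\mathcal R(u)]\preceq(1+\eta)E[\Sigma/q].$$
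Together with (S8), this gives $B\{\mathcal R(u)\}\preceq K'(1+\eta)^2B(\rho)=KB(\rho)$.

*Part (ii).* Apply Lemma S3 with $q=\rho$ and $w=1$, and let $u=\sqrt{\varpi/2}\,(s_{c_1}+s_{c_2})$. Then $E[u]\le\varpi$, so (S1) gives
$$\frac1{\mathcal R(u)}\le1+\frac1u\le\frac1\rho+\frac{\sqrt{2/\varpi}}{S}.$$
Hence $E[\Sigma/\mathcal R(u)]\preceq(1+2\sqrt2)E[\Sigma/\rho]$. ∎

### S2.5 Proof of Theorem 3

*Part (i).* We have $q\ge\mathcal R(\sigma_j)/d$, and $\mathcal R(\sigma_j)$ minimizes $B_{jj}$.

*Part (ii).* First let $r=d$. By Lemma S2(a) with $f_A=\sigma_A$, for any $\varepsilon>0$ there is $A\succ0$ with $B\{\mathcal R(\sigma_A)\}\preceq(1+\varepsilon)B(\rho)$. It suffices to find an averaged rule $q\ge(1/2-\varepsilon)\mathcal R(\sigma_A)$.

Write $\sigma=\sigma_A$ and $\tau=\tau_\sigma$. Define the positive definite, trace-one matrices
$$H=\frac{A^{1/2}\Sigma A^{1/2}}{\sigma^2},\qquad \bar H=\frac{E[\sigma H1\{\sigma<\tau\}]}{E[\sigma1\{\sigma<\tau\}]}.$$
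The last denominator is positive because $\varpi<1$. For $g\ne0$, let $\ell(g)=(g^\top\bar Hg)^{1/2}$ and $c=A^{1/2}g$, so that $s_c=\sigma(g^\top Hg)^{1/2}$. Jensen's inequality gives $E[s_c1\{\sigma<\tau\}]\le\ell(g)E[\sigma1\{\sigma<\tau\}]$. Hence
$$E\min\Big\{1,\frac{s_c}{\tau\ell(g)}\Big\}\le P(\sigma\ge\tau)+\frac{E[\sigma1\{\sigma<\tau\}]}{\tau}=\varpi.$$
By (S1), we obtain
$$\ell(g)^2\,\mathcal R(s_c)\ge\mathcal R(\sigma)\,\phi(g,H),\qquad \phi(g,H)=\min\{\ell(g)^2,\ \ell(g)(g^\top Hg)^{1/2}\}.\tag{S9}$$

We claim that $E_G\phi(G,H)\ge1/2$ for all trace-one $H,\bar H\succeq0$. The function $\phi$ is concave in each of these matrices, so we may assume both have rank one. Let $\alpha\in[0,\pi/2]$ be the angle between their ranges. In polar coordinates,
$$E_G\phi=\frac2\pi\int_{(\alpha-\pi)/2}^{(\alpha+\pi)/2}\min\{\cos^2y,\ |\cos y\cos(y-\alpha)|\}\,dy.$$
The first entry of the minimum applies for $y\ge\alpha/2$, and the second for $y\le\alpha/2$. Therefore
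$$E_G\phi=\frac2\pi\left(\frac\pi4-\frac{\sin\alpha}2+\frac14\int_0^\pi|\cos\alpha+\cos y|\,dy\right).$$
The last integral is convex and even in $\cos\alpha$, so it is at least $2$. The claim follows.

Take independent $G_1,\dots,G_n$, and let $q$ be the average of the rules $\mathcal R(s_{A^{1/2}G_i})$ with weights proportional to $\ell(G_i)^2$. The function $\phi$ is continuous in $H$ on a compact set and is dominated by $\ell^2$, so the uniform law of large numbers applies. Since $E_G\ell(G)^2=1$, (S9) gives $q\ge(1/2-\varepsilon)\mathcal R(\sigma)$ for large $n$.

For general $r$, apply this result to each subvector indexed by an $r$-element set $J$. We obtain $r$-averaged rules $q_J$ with $B_{jj}(q_J)\le(Kr/d)B_{jj}(\rho)$ for $j\in J$. Let $q$ be their equally weighted average. For each $j$, the rule $q$ is at least $r/d$ times the average of the $q_J$ with $j\in J$. Convexity of $B_{jj}$ gives $B_{jj}(q)\le KB_{jj}(\rho)$.

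*Part (iii).* Let $V\in\{0,\dots,d\}$, with $P(V=j)=\delta$ for $j\ge1$ and $0<d\delta<\min(\varpi,1-\varpi)$. With $e_j$ the coordinate vectors, set
$$\Sigma(0)=I,\qquad\Sigma(j)=\lambda e_je_j^\top+\varepsilon^2I.$$
For $c\in\mathcal C_r$, we have $s_c(0)=1$. Since $P(V=0)>\varpi$, this forces $\tau_{s_c}>1$. Thus $\mathcal R(s_c)(j)\le\varepsilon$ whenever $c_j=0$, and $\sum_{j\ge1}\mathcal R(s_c)(j)\le r+d\varepsilon$. The corresponding sum for $\rho_0$ is $d\varpi$. Every $r$-averaged rule $q$ therefore has $q(j)\le\max(r/d,\varpi)+\varepsilon$ for some $j\ge1$, and for that $j$,
$$B_{jj}(q)\ge\frac{\delta\lambda}{\max(r/d,\varpi)+\varepsilon}.$$
Let $\rho$ equal one on $\{V\ge1\}$ and spend the remaining budget on $\{V=0\}$. Then $B(\rho)=\{\delta\lambda+O(1)\}I$ as $\lambda\to\infty$. All $B_{jj}(\rho_0)$ are equal, so taking $\varepsilon$ small and $\lambda$ large finishes the proof. ∎

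### S2.6 Proof of Corollary 1

*Part (i).* The uniform rule satisfies $B(\rho_0)\preceq B(\rho)/\varpi$ for every $\rho\le1$. Combine this with Theorem 3(i) and (iii).

*Part (ii).* Without truncation, $\mathcal R(\sigma_j)=\varpi\sigma_j/E[\sigma_j]$. Any nonzero nonnegative combination $f$ of $\rho_0,\sigma_1,\dots,\sigma_d$ is then a multiple of a $1$-averaged rule. That rule has mean $\varpi$ and is at most one, so it equals $\mathcal R(f)$. Hence the $1$-pooled and $1$-averaged classes coincide.

Theorem 1(i) with $\rho=\rho_{\mathcal G}$ now gives (2) with $K=\kappa(d^{-1/2})$. The stated threshold is $1-1/K$. In the example proving Theorem 1(ii), the $\sigma_j$ are bounded and do not depend on $\varpi$, so no truncation occurs for small $\varpi$. There $M(\rho_{\mathcal C})=0$, while $M(\rho_{\mathcal G})\ge1-1/\kappa(g)$. Letting $g\downarrow d^{-1/2}$ proves both sharpness claims. ∎
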